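\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Bures}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rD}{r_{\mathbb{D}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Convergence Radii of the Wasserstein\\ Distributionally Robust Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distributionally robust (DR) Kalman filter recomputes least-favorable covariances at every step, and its gain need not converge. We determine, up to an absolute factor, the ambiguity radii for which spectral bounds on the nominal model guarantee convergence. Consider a detectable time-invariant system with nonzero output matrix. Suppose that its nominal process noise covariance is at least $qI\succ0$, its nominal measurement noise covariance lies between $rI\succ0$ and $\chi rI$, and its nominal Riccati solution is at most $\kappa qI$. If the state and measurement radii satisfy $\theta_x\le\frac1{10}\sqrt{q/\kappa}$ and $\theta_v\le\frac1{10}\sqrt{r/\kappa}\,\chi^{-1/4}$, then the filter converges exponentially, from every positive definite initial covariance, to a unique and stabilizing steady state. Conversely, when $\kappa$ exceeds an absolute constant and either radius is at least $100$ times its bound, some such system has an orbit of period two. This corrects the convergence theorem of Jang, Hakobyan, and Yang, whose explicit radius we show to be insufficient, and removes its requirements of observability and $\theta_v=0$. We also prove an analogous sufficient condition for the noise-centric DR Kalman filter.
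\end{abstract}

\section{Introduction}\label{sec:intro}

Estimators that run for a long time are usually implemented with a constant gain. For the Kalman filter, this is justified by the convergence of the Riccati recursion: if the system is detectable and the noise covariances are positive definite, the gain tends to a stabilizing limit that does not depend on the initialization~\cite{AM}. The same assurance is desirable when the noise statistics are known only approximately.

Robustness makes it harder to obtain. In risk-sensitive and $H_\infty$ filtering~\cite{Whittle,HSK}, an additional term inflates the covariance and competes with the information in the measurements. A fruitful approach goes back to Bougerol~\cite{Bougerol}, who showed that the classical Riccati mapping contracts the Riemannian metric on positive definite matrices. Levy and Zorzi adapted it to risk-sensitive filters~\cite{LZ}, and it was then applied to divergence-based robust filters with small tolerances~\cite{ZL,Zorzi}.

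Distributionally robust (DR) filters with Wasserstein ambiguity sets were introduced in~\cite{SNKM}. Later variants use bicausal transport~\cite{Han} or a single ambiguity set for the whole horizon~\cite{KHMH,AHK}. Building on the static theory of~\cite{NSKM}, Jang, Hakobyan, and Yang~\cite{JHY} studied a recursive filter with a ball of radius $\theta_x$ around the predicted state distribution and a ball of radius $\theta_v$ around the measurement noise distribution. Theirs is the work closest to this paper. Its main theorem asserts convergence for observable systems when $\theta_v=0$ and $\theta_x$ is at most a number $\theta_{\max}$ computed from block Gramians.\footnote{All statements about~\cite{JHY} refer to its version of March 2025.} The same authors subsequently proposed a noise-centric filter, in which the first ball surrounds the process noise distribution, together with sufficient conditions for its convergence~\cite{JHY2}; see also~\cite{WRAP}.

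The analysis in~\cite{JHY} regards the DR recursion as a risk-sensitive recursion with prescribed time-varying weights. These weights, however, are functions of the current covariance. Two trajectories therefore face different weights, and contraction for each fixed sequence of weights does not bring them together. A convergence proof has to control how the least-favorable distributions react to the iterate.

We bound this reaction by the contraction that the prediction and measurement steps supply. For detectable systems with a nonzero output matrix and positive definite nominal covariances, this gives global exponential convergence with both radii positive (Theorem~\ref{thm:main}). The admissible radii and the rate are explicit functions of four spectral bounds, and involve neither the dimensions nor an observability Gramian. We then show that no condition based on those four bounds can enlarge either radius by a factor of $100$, provided that the ratio $\kappa$ between the bounds on the nominal Riccati solution and the process noise exceeds an absolute constant (Theorem~\ref{thm:sharp}). The convergence argument also covers the noise-centric filter (Theorem~\ref{thm:noise}). Finally, we show that the recursion can oscillate with $\theta_x$ an arbitrarily small fraction of $\theta_{\max}$, so that the radius of~\cite{JHY} has to be replaced and cannot simply be enlarged.

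Section~\ref{sec:prel} fixes the model, and Section~\ref{sec:filter} describes the filter. Section~\ref{sec:ss} contains the main results, which Section~\ref{sec:comp} compares with those of~\cite{JHY}. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $\preceq$ for the L\"owner order, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the norm of the inner product $\ip{M}{N}=\Tr[M^\top N]$. The coordinate vectors are $e_i$, and $\log^+x=\max\{0,\log x\}$. A dot denotes a directional derivative. A matrix is Schur if its spectral radius is less than one.

\subsection{Problem Setup}

The system is
\[
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,
\]
with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. In the nominal model, the initial state and all noises are independent and Gaussian, and $w_t$ and $v_t$ have constant covariances $Q$ and $R$. The nominal means do not affect the gains, so we take them to be zero.

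\begin{assumption}\label{ass:det}
The pair $(A,C)$ is detectable, $C\ne0$, $Q\succ0$, and $R\succ0$.
\end{assumption}

Under this assumption, the nominal Riccati equation
\begin{equation}\label{eq:dare}
\bar P=A\bar\Sigma A^\top+Q,\qquad \bar\Sigma=(\bar P^{-1}+C^\top R^{-1}C)^{-1}
\end{equation}
has exactly one positive definite solution~\cite{AM}. Our conditions depend on the system only through the following constants.

\begin{assumption}\label{ass:spec}
The numbers $q,r>0$ and $\kappa,\chi\ge1$ satisfy
\[
Q\succeq qI,\qquad \bar P\preceq\kappa qI,\qquad rI\preceq R\preceq\chi rI .
\]
\end{assumption}

This is no further restriction: one can always take $q=\lambda_{\min}(Q)$, $r=\lambda_{\min}(R)$, $\kappa=\|\bar P\|/q$, and $\chi=\|R\|/r$.

\subsection{Two Distances Between Covariance Matrices}

The 2-Wasserstein distance between centered Gaussians with covariances $X$ and $P$ is the Bures--Wasserstein distance
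\[
\Bures(X,P)=\big(\Tr[X+P-2(P^{1/2}XP^{1/2})^{1/2}]\big)^{1/2}.
\]
Its balls are compact and convex. For any square $L$ with $LL^\top=P$, they are given by~\cite{BJL,NSKM}
\begin{equation}\label{eq:ball}
\{X\succeq0:\Bures(X,P)\le\theta\}=\{ZZ^\top:\|Z-L\|_F\le\theta\}.
\end{equation}

Convergence is measured in the Riemannian distance $\delta$ induced on positive definite matrices by the norm $|\dot\Sigma|_\Sigma=\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F$. This distance is complete and generates the usual topology. The shortest path from $\Sigma_0$ to $\Sigma_1$ is~\cite[Ch.~6]{Bhatia}
\begin{equation}\label{eq:geo}
\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^\tau\Sigma_0^{1/2},\qquad \tau\in[0,1],
\end{equation}
and it is bounded above by $(1-\tau)\Sigma_0+\tau\Sigma_1$, since $x^\tau\le1-\tau+\tau x$ for $x>0$.

\section{Distributionally Robust Kalman Filter}\label{sec:filter}

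To a prior covariance $X\succ0$ and a measurement noise covariance $V\succ0$ we associate
\[
S=CXC^\top+V,\quad K=XC^\top S^{-1},\quad F=I-KC,\quad G=F^\top F,\quad H=K^\top K,
\]
and the posterior covariance
\begin{equation}\label{eq:post}
\Sigma(X,V)=FX=FXF^\top+KVK^\top=(X^{-1}+C^\top V^{-1}C)^{-1}.
\end{equation}
All but the last expression also make sense for singular $X$. Given a predicted covariance $P\succ0$, the filter of~\cite[Theorem~1]{JHY} solves
\begin{equation}\label{eq:step}
\max_{X\succeq0,\,V\succ0}\ \Tr[\Sigma(X,V)]\quad\text{s.t.}\quad \Bures(X,P)\le\theta_x,\quad \Bures(V,R)\le\theta_v,
\end{equation}
which can be written as a semidefinite program (SDP). Let $(X_t,V_t)$ solve~\eqref{eq:step} for $P=P_t$, and let $K_t$ and $\Sigma_t$ be the associated gain and posterior covariance. The estimates are $\bar x_t=\bar x_t^-+K_t(y_t-C\bar x_t^-)$ and $\bar x_{t+1}^-=A\bar x_t$, and the covariance follows the \emph{DR Riccati recursion}
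\begin{equation}\label{eq:rec}
P_{t+1}=\rD(P_t):=A\Sigma_tA^\top+Q .
\end{equation}
In the notation of~\cite{JHY}, $P_t=\hat\Sigma^-_{x,t}$, $X_t=\Sigma^{-,*}_{x,t}$, and $V_t=\Sigma^*_{v,t}$.

The next lemma shows that $\rD$ is well defined and smooth. The form of the maximizer and its eigenvalue bounds go back to~\cite{SNKM,NSKM}. Appendix~\ref{app:step} gives a full proof, because the identities derived there are needed later.

\begin{lemma}[Least-Favorable Covariances]\label{lem:step}
Let $C\ne0$, $P\succ0$, $R\succ0$, and $\theta_x,\theta_v\ge0$. Problem~\eqref{eq:step} has a unique maximizer. It depends smoothly on $P$ and satisfies $X\succeq\lambda_{\min}(P)I$ and $V\succeq\lambda_{\min}(R)I$. A positive definite pair $(X,V)$ is the maximizer if and only if there are $s,u\ge0$ with $sG\prec I$, $uH\prec I$, and
\begin{equation}\label{eq:kkt}
\begin{aligned}
P&=(I-sG)X(I-sG),&\qquad s^2\Tr[GXG]&=\theta_x^2,\\
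R&=(I-uH)V(I-uH),& u^2\Tr[HVH]&=\theta_v^2 .
\end{aligned}
\end{equation}
\end{lemma}

\section{Steady State of the Distributionally Robust Kalman Filter}\label{sec:ss}

The two scales that govern convergence are
\[
\theta_x^\circ:=\sqrt{\frac q\kappa},\qquad \theta_v^\circ:=\sqrt{\frac r\kappa}\;\chi^{-1/4}.
\]
With the best constants in Assumption~\ref{ass:spec}, the first one equals $\lambda_{\min}(Q)/\|\bar P\|^{1/2}$.

\subsection{Convergence of the DR Kalman Filter}

We impose the condition
\begin{equation}\label{eq:radii}
0\le\theta_x\le\tfrac1{10}\theta_x^\circ,\qquad 0\le\theta_v\le\tfrac1{10}\theta_v^\circ .
\end{equation}
It is convenient to follow the posterior covariance. For $\Sigma_-\succ0$, let $\Psi(\Sigma_-)=\Sigma(X,V)$, where $(X,V)$ solves~\eqref{eq:step} with $P=A\Sigma_-A^\top+Q$. Thus $\Sigma_{t+1}=\Psi(\Sigma_t)$. The first step is to show that every trajectory enters, and then remains in, the set
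\[
\cD:=\{\Sigma:0\prec\Sigma\preceq\tfrac54\bar\Sigma\}.
\]

\begin{lemma}\label{lem:absorb}
Let Assumptions~\ref{ass:det} and~\ref{ass:spec} and condition~\eqref{eq:radii} hold. If $0\prec\Sigma_-\preceq\beta\bar\Sigma$ with $\beta\ge5/4$, then $P\preceq\beta\bar P$, $X\preceq\beta\bar P$, and
\[
\Psi(\Sigma_-)\preceq\Big(1-\frac1{100\kappa}\Big)\beta\bar\Sigma .
\]
\end{lemma}

The second step is a contraction estimate on $\cD$. It concerns the full mapping, including the dependence of $(X,V)$ on the iterate.

\begin{proposition}\label{prop:contr}
Let Assumptions~\ref{ass:det} and~\ref{ass:spec} and condition~\eqref{eq:radii} hold. Then
\[
\delta(\Psi(\Sigma),\Psi(\Sigma'))\le\rho\,\delta(\Sigma,\Sigma')\quad\text{for all }\Sigma,\Sigma'\in\cD,\qquad \rho:=1-\frac1{5\kappa+8}.
\]
\end{proposition}

These statements are proved in Appendices~\ref{app:absorb} and~\ref{app:contr}. Both radii can be treated at once because the reaction of $V$ never increases the variation of the gain, measured in the norm defined by the innovation covariance; see~\eqref{eq:gain}. Together, the two steps give the main result.

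\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions~\ref{ass:det} and~\ref{ass:spec} and condition~\eqref{eq:radii} hold. Then $\rD$ has a unique positive definite fixed point $P_{ss}$. Denote the associated matrices by $X_{ss},V_{ss},\Sigma_{ss},K_{ss}$. For every $P_0\succ0$, the sequences $P_t,X_t,V_t,\Sigma_t,K_t$ converge exponentially to these values, and
\begin{equation}\label{eq:rate}
\delta(\Sigma_t,\Sigma_{ss})\le\rho^{\,t-t_0}\,\delta(\Sigma_{t_0},\Sigma_{ss})\quad\text{for }t\ge t_0:=\big\lceil100\kappa\log^+\lambda_{\max}(\bar\Sigma^{-1}\Sigma_0)\big\rceil .
\end{equation}
Moreover, $A(I-K_{ss}C)$ is Schur.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The order $1/\kappa$ of $1-\rho$ cannot be improved: for a scalar system with $A=1$, zero radii, and $\kappa=\bar P/Q$, the derivative of the recursion at its fixed point is $(1-1/\kappa)^2$.

Since $\bar\Sigma\in\cD$, the usual error bound for a contraction gives an offline method for computing the steady state, with a stopping rule.

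\begin{cor}\label{cor:offline}
Under the hypotheses of Theorem~\ref{thm:main}, the iterates $\Sigma_k=\Psi^k(\bar\Sigma)$ satisfy
\[
\delta(\Sigma_k,\Sigma_{ss})\le(5\kappa+8)\,\delta(\Sigma_k,\Sigma_{k+1})\le(5\kappa+8)\,\rho^k\,\delta(\bar\Sigma,\Sigma_1).
\]
\end{cor}

\subsection{Optimality of the Radii}

Both scales are of the right order, including the exponent $1/4$ of $\chi$.

\begin{theorem}[Failure of Convergence]\label{thm:sharp}
There is an absolute constant $\kappa_0$ with the following property. Let $q,r>0$, $\kappa\ge\kappa_0$, $\chi\ge1$, and $\theta_x,\theta_v\ge0$, and suppose that
\[
\theta_x\ge10\,\theta_x^\circ\qquad\text{or}\qquad\theta_v\ge10\,\theta_v^\circ .
\]
Then there is a system satisfying Assumptions~\ref{ass:det} and~\ref{ass:spec} for which $\rD$ has two fixed points with different gains. There is also such a system for which~\eqref{eq:rec} has an orbit along which the gain alternates between two different values.
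\end{theorem}

The systems are constructed in Appendix~\ref{app:sharp}. They have at most two outputs and three coupled states, together with decoupled states whose number depends on the parameters. For $\kappa\ge\kappa_0$, the set of radii for which the filter converges for all systems with given $(q,r,\kappa,\chi)$ therefore lies between the rectangles
\[
[0,\tfrac1{10}\theta_x^\circ]\times[0,\tfrac1{10}\theta_v^\circ]\qquad\text{and}\qquad[0,10\,\theta_x^\circ)\times[0,10\,\theta_v^\circ).
\]
This is a worst-case statement. An individual system may tolerate much larger radii, as the case $A=0$ shows.

\subsection{The Noise-Centric Filter}

In the filter of~\cite{JHY2}, whose covariance step is restated in~\cite[Eq.~(12)]{WRAP}, the posterior covariance is $\Sigma_{t+1}=\Sigma(A\Sigma_tA^\top+W,V)$, where $(W,V)$ solves
\begin{equation}\label{eq:noise}
\max_{W\succeq0,\,V\succ0}\ \Tr[\Sigma(A\Sigma_tA^\top+W,V)]\quad\text{s.t.}\quad\Bures(W,Q)\le\theta_w,\quad\Bures(V,R)\le\theta_v .
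\end{equation}

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{ass:det} and~\ref{ass:spec} hold, and suppose that
\[
0\le\theta_w\le\tfrac1{10}\theta_x^\circ\,(q/\|Q\|)^{1/4},\qquad0\le\theta_v\le\tfrac1{10}\theta_v^\circ .
\]
Then the recursion defined by~\eqref{eq:noise} has a unique positive definite fixed point $\Sigma_{ss}$, and~\eqref{eq:rate} holds for every $\Sigma_0\succ0$. The gains converge exponentially to a matrix $K_{ss}$ for which $A(I-K_{ss}C)$ is Schur.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The two filters coincide when $\theta_w=\theta_x=0$, so the bound on $\theta_v$ is again optimal in the sense of Theorem~\ref{thm:sharp}. We do not claim that the bound on $\theta_w$ is optimal. The text of~\cite{JHY2} was not available to us, and we make no quantitative comparison with its conditions.

\section{Comparison with Earlier Guarantees}\label{sec:comp}

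\subsection{The Gramian-Based Radius}

We recall the radius of~\cite[Theorem~2]{JHY} in the case $R=I$. Fix $N\ge n_x$. Let $\mathcal O^R=[(A^{N-1})^\top,\dots,A^\top,I]^\top$, and let $\mathcal L$ be the $N\times N$ block matrix whose $(i,k)$ block is $A^{k-i-1}Q^{1/2}$ for $k>i$ and zero otherwise. Put $\mathcal O=(I_N\otimes C)\mathcal O^R$, $\mathcal H=(I_N\otimes C)\mathcal L$, and
\begin{gather*}
\Omega=\mathcal O^\top(I+\mathcal H\mathcal H^\top)^{-1}\mathcal O,\qquad
\mathcal M=\mathcal L(I+\mathcal H^\top\mathcal H)^{-1}\mathcal L^\top,\\
\mathcal J=\mathcal O^R-\mathcal L\mathcal H^\top(I+\mathcal H\mathcal H^\top)^{-1}\mathcal O .
\end{gather*}
Let $\bar P_j$ be the $j$th nominal Riccati iterate started at $Q$, so that $Q\preceq\bar P_j\preceq\bar P$. The procedure of~\cite{JHY} selects $\phi>0$ such that
\begin{equation}\label{eq:adm}
\phi\|\mathcal M\|<1,\qquad \Omega-\phi\,\mathcal J^\top(I-\phi\mathcal M)^{-1}\mathcal J\succ0,\qquad\phi\|\bar P_j\|<1 .
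\end{equation}
For observable $(A,C)$ and $\theta_v=0$, convergence to a unique fixed point is then asserted whenever
\[
\theta_x\le\theta_{\max}:=\sqrt{\Tr[\bar P_j]}\,\Big((1-\phi\|\bar P_j\|)^{-1/2}-1\Big).
\]

This radius can be arbitrarily smaller than ours. Take the scalar system $A=1/2$, $C=\varepsilon\neq0$, $Q=R=1$. Then $\Omega\le4\varepsilon^2/3$ and the last entry of $\mathcal J$ is $1$. Hence $\phi<4\varepsilon^2/3$, and $\theta_{\max}=O(\varepsilon^2)$ as $\varepsilon\to0$, uniformly in $N$ and $j$. Since $\bar P\le4/3$, Theorem~\ref{thm:main} allows $\theta_x=\theta_v=\sqrt3/20$ for every $\varepsilon\ne0$.

For other systems $\theta_{\max}$ exceeds our radius, but it is then not a valid guarantee in general.

\begin{proposition}\label{prop:counter}
Let $N\ge3$ and $\eta>0$. There exist an observable system with $n_x=3$, $Q\succ0$, and $R=I_2$, a number $\phi>0$, and a radius $\theta_x$ with the following properties. For every $j$, condition~\eqref{eq:adm} holds and $\theta_x\le\eta\,\theta_{\max}$. For $\theta_v=0$, the recursion~\eqref{eq:rec} has an orbit of period two.
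\end{proposition}

See Appendix~\ref{app:comp} for the proof. As $\theta_{\max}$ increases with $\phi$, the conclusion persists for every larger admissible $\phi$. The qualitative assertion of~\cite{JHY}, that sufficiently small radii give convergence, is true by Theorem~\ref{thm:main}.

\subsection{The Stationary SDP}

In~\cite[Corollary~1]{JHY}, the limit of the filter for $\theta_v=0$ is identified with a solution of an SDP relaxation of
\begin{equation}\label{eq:stat}
\max_X\ \Tr[\Sigma(X,R)]\quad\text{s.t.}\quad\Bures\big(X,A\Sigma(X,R)A^\top+Q\big)\le\theta_x .
\end{equation}
Here the maximization accounts for the effect of $X$ on the center of the ball, whereas in~\eqref{eq:step} it does not. The two solutions can therefore differ.

\begin{proposition}\label{prop:sdp}
Let Assumption~\ref{ass:det} hold, with $\theta_x>0$ and $\theta_v=0$. Let $P$ be a fixed point of $\rD$, let $X,s,G$ be as in~\eqref{eq:kkt}, and put $T=(I-sG)^{-1}$. If $X$ is optimal in~\eqref{eq:stat}, then $A^\top(T-I)A$ is a multiple of the identity. In particular, if $A$ is singular and nonzero, then $X$ is optimal neither in~\eqref{eq:stat} nor in a relaxation of it, however small $\theta_x$ is.
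\end{proposition}

This is also proved in Appendix~\ref{app:comp}. Under~\eqref{eq:radii}, Corollary~\ref{cor:offline} computes the actual limit of the filter.

\section{Conclusions and Future Work}

For detectable systems with positive definite nominal covariances, we obtained explicit, dimension-free radii within which the Wasserstein DR Kalman filter converges exponentially under ambiguity in both the state and the measurement noise. For large $\kappa$, the radii are optimal within a factor of $100$ among conditions that use the same spectral bounds. It remains to find the best constants, to treat singular process noise, and to identify classes of systems for which the filter converges at all radii.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\emph{Linear objectives.} Let $G\succeq0$ be any nonzero matrix, let $LL^\top=P$, and let $\theta>0$. The function $s\mapsto\|sG(I-sG)^{-1}L\|_F$ increases continuously from $0$ to $\infty$ on $[0,1/\|G\|)$, so it equals $\theta$ for exactly one $s$. For this $s$, the matrix $Z=(I-sG)^{-1}L$ satisfies $\|Z-L\|_F=\theta$ and is the unique maximizer of the strictly concave function $s\Tr[Z^\top GZ]-\|Z-L\|_F^2$. By~\eqref{eq:ball}, the unique maximizer of $\Tr[GX]$ subject to $\Bures(X,P)\le\theta$ is
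\begin{equation}\label{eq:lin}
X=(I-sG)^{-1}P(I-sG)^{-1}\succeq\lambda_{\min}(P)I .
\end{equation}
For $\theta=0$ this holds with $s=0$.

\emph{Characterization.} Suppose that $(X,V)$ satisfies~\eqref{eq:kkt}. Its matrices $G$ and $H$ are nonzero, since $F$ is invertible and $C\ne0$. For any other feasible pair $(X',V')$, the optimality of the Kalman gain and~\eqref{eq:lin} give
\[
\Tr[\Sigma(X',V')]\le\Tr[GX']+\Tr[HV']<\Tr[GX]+\Tr[HV]=\Tr[\Sigma(X,V)].
\]
Hence $(X,V)$ is the unique maximizer.

To see that such a pair exists, consider $\Tr[(I-KC)X(I-KC)^\top+KVK^\top]$ with $K$ free and $(X,V)$ in the product of the two closed balls. It is convex in $K$ and linear in $(X,V)$, and its maximum over $(X,V)$ is at least the coercive function $\Tr[KRK^\top]$. By the minimax theorem~\cite{Sion}, it has a saddle point $(K,X,V)$, at which $K(CXC^\top+V)=XC^\top$. If $K=0$, then~\eqref{eq:lin} with $G=I$ gives $X\succ0$, and so $C=0$, which is excluded. Thus $K\ne0$, and~\eqref{eq:lin} applied to $H$ gives $V\succ0$. It follows that $F=(I+XC^\top V^{-1}C)^{-1}$ is invertible, so~\eqref{eq:lin} applies to $G$ as well. This proves~\eqref{eq:kkt} and the eigenvalue bounds.

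\emph{Smoothness.} Put $Z=(I-sG)^{-1}L$ and $Y=(I-uH)^{-1}R^{1/2}$. Then $X=ZZ^\top$, $V=YY^\top$, and
\begin{equation}\label{eq:factor}
Z-L=sGZ=\theta_x\frac{GZ}{\|GZ\|_F},\qquad Y-R^{1/2}=uHY=\theta_v\frac{HY}{\|HY\|_F}.
\end{equation}
The outer equalities form a smooth system in $(Z,Y)$ with parameter $L$. Let $\Pi_x$ and $\Pi_v$ be the orthogonal projections, in matrix space, onto the orthogonal complements of $GZ$ and $HY$. The linearized system is
\begin{equation}\label{eq:linz}
\dot Z-\dot L=s\,\Pi_x(\dot GZ+G\dot Z),\qquad\dot Y=u\,\Pi_v(\dot HY+H\dot Y),
\end{equation}
where $\dot G=-C^\top\dot K^\top F-F^\top\dot KC$ and $\dot H=\dot K^\top K+K^\top\dot K$. Differentiating $KS=XC^\top$ gives
\begin{equation}\label{eq:Kdot}
\dot KS=F\dot XC^\top-K\dot V .
\end{equation}
Since $\dot Y$ lies in the range of $\Pi_v$, pairing the second equation of~\eqref{eq:linz} with $\dot Y$ yields
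\begin{equation}\label{eq:energy}
\ip{\dot Y}{(I-uH)\dot Y}=\tfrac u2\ip{\dot H}{\dot V}=u\ip{\dot K}{K\dot V}.
\end{equation}
In particular,
\begin{equation}\label{eq:sign}
\ip{\dot K}{K\dot V}\ge0 .
\end{equation}
This is also true if $u=0$, because then $\dot V=0$.

If $\dot L=0$, the same argument gives $\ip{\dot Z}{(I-sG)\dot Z}=-s\ip{\dot K}{F\dot XC^\top}$ and $\ip{\dot K}{F\dot XC^\top}\le0$. Pairing~\eqref{eq:Kdot} with $\dot K$ then shows that $\dot K=0$, and hence $\dot Z=0$ and $\dot Y=0$. The implicit function theorem therefore applies to~\eqref{eq:factor}. The inequalities $sG\prec I$ and $uH\prec I$ persist along the local solution, which is consequently the maximizer. Taking $L=P^{1/2}$ proves smoothness in $P$. \qed

\section{Proof of Lemma~\ref{lem:absorb}}\label{app:absorb}

By~\eqref{eq:dare}, $P\preceq\beta\bar P-(\beta-1)Q$. In particular, $\|P\|\le\beta\kappa q$, so~\eqref{eq:ball} and~\eqref{eq:radii} give
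\begin{equation}\label{eq:XP}
\|X-P\|\le2\theta_x\sqrt{\beta\kappa q}+\theta_x^2\le q\Big(\frac{\sqrt\beta}5+\frac1{100}\Big).
\end{equation}
The function $1-1.01/\beta-0.2/\sqrt\beta$ is increasing and exceeds $0.01$ at $\beta=5/4$. Therefore
\[
X\preceq\beta\bar P-\frac{\beta q}{100}I\preceq\beta'\bar P,\qquad\beta':=\Big(1-\frac1{100\kappa}\Big)\beta .
\]
Since $\theta_v\le\sqrt r/10$, every vector $z$ satisfies $\|Y^\top z\|\le\|R^{1/2}z\|+\theta_v\|z\|\le1.1\|R^{1/2}z\|$. Thus $V\preceq1.21R\preceq\beta'R$. The last expression in~\eqref{eq:post} now gives $\Sigma(X,V)\preceq\beta'\bar\Sigma$. \qed

\section{Proof of Proposition~\ref{prop:contr}}\label{app:contr}

Fix $\Sigma_-\in\cD$ and a symmetric direction $\dot\Sigma_-$, and let $\Sigma=\Psi(\Sigma_-)$. The path~\eqref{eq:geo} between two points of $\cD$ stays in $\cD$, so it suffices to prove that $|\dot\Sigma|_\Sigma\le\rho|\dot\Sigma_-|_{\Sigma_-}$.

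Put $m=\frac54\kappa q$. Lemmas~\ref{lem:step} and~\ref{lem:absorb} give
\[
qI\preceq P\preceq mI,\qquad qI\preceq X\preceq mI,\qquad V\succeq rI .
\]
Let $L=P^{1/2}$, let $Z,Y$ be as in~\eqref{eq:factor}, and put $\Delta=Z-L$. Then $\|\Delta\|_F=\theta_x$, $sG=\Delta Z^{-1}$, and $sZ^\top GZ=Z^\top\Delta$. The analogous identities hold for $Y$, and $\|Y\|\le1.1\sqrt{\chi r}$. Hence
\begin{align}
\|sG\|&\le\theta_x/\sqrt q\le\tfrac1{10},& s\|FZ\|^2&\le\theta_x\sqrt m,\label{eq:sb}\\
u\|K\|^2=\|uH\|&\le\theta_v/\sqrt r\le\tfrac1{10},& u\|KY\|^2&\le1.1\,\theta_v\sqrt{\chi r}.\label{eq:ub}
\end{align}
Also $\|FZ\|^2\le m$, because $FXF^\top\preceq\Sigma\preceq X$. Define
\[
E=L^{-1}\dot PL^{-1},\qquad E_X=Z^{-1}\dot XZ^{-\top},\qquad E_V=Y^{-1}\dot VY^{-\top},\qquad\Gamma=S^{-1/2}CZ,
\]
and note that $\|\Gamma\|\le1$. The contraction in the prediction and measurement steps will be expressed through
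\[
\alpha=\sqrt q\,\|L^{-1}E\|_F,\qquad b=\|\Gamma E_X\|_F .
\]
Since $\|L\|^2\le m$,
\begin{equation}\label{eq:Ea}
\|E\|_F^2\le\tfrac54\kappa\,\alpha^2 .
\end{equation}

\emph{Step 1: prediction.} Let $\tilde Q=L^{-1}QL^{-1}\succeq qP^{-1}$ and $U_0=(I+\tilde Q)^{1/2}L^{-1}A\Sigma_-^{1/2}$. Then $U_0U_0^\top=I-\tilde Q^2\preceq I$. As $\dot P=A\dot\Sigma_-A^\top$, the congruence by $U_0$ maps $\Sigma_-^{-1/2}\dot\Sigma_-\Sigma_-^{-1/2}$ to $(I+\tilde Q)^{1/2}E(I+\tilde Q)^{1/2}$. Hence
\begin{equation}\label{eq:pred}
|\dot\Sigma_-|_{\Sigma_-}^2\ge\Tr\big[((I+\tilde Q)E)^2\big]\ge\|E\|_F^2+2\Tr[E\tilde QE]\ge\|E\|_F^2+2\alpha^2 .
\end{equation}

\emph{Step 2: the gain.} Pairing~\eqref{eq:Kdot} with $\dot K$ and using~\eqref{eq:sign}, we get
\[
\|\dot KS^{1/2}\|_F^2\le\ip{\dot K}{F\dot XC^\top}=\ip{\dot KS^{1/2}}{FZE_X\Gamma^\top}.
\]
Therefore
\begin{equation}\label{eq:gain}
\|\dot KS^{1/2}\|_F\le\|FZ\|\,b .
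\end{equation}

\emph{Step 3: the least-favorable prior.} The matrix $-Z^\top\dot GZ$ is the sum of $(FZ)^\top(\dot KS^{1/2})\Gamma$ and its transpose. By~\eqref{eq:sb} and~\eqref{eq:gain},
\begin{equation}\label{eq:Gdot}
\|s\dot GZ\|_F\le2\|Z^{-1}\|\,s\|FZ\|^2\,b\le2\theta_x\sqrt{m/q}\;b .
\end{equation}
The pair $(X,V)$ does not depend on the choice of the factor of $P$. We may therefore differentiate along the factors $L(I+\tau E/2)$, for which $\dot L=\frac12LE$ and the derivative of $LL^\top$ is $\dot P$. Put
\[
D=\dot Z-\tfrac12ZE=\dot Z-\dot L-\tfrac12\Delta E,\qquad d=2\|D\|_F/\sqrt q .
\]
Since $sG\dot Z=sGD+\frac12\Delta E$, the first equation of~\eqref{eq:linz} becomes
\[
D=\Pi_x(s\dot GZ+sGD)-\tfrac12(\mathrm{Id}-\Pi_x)(\Delta E).
\]
By~\eqref{eq:sb}, \eqref{eq:Ea}, and~\eqref{eq:Gdot}, $\frac9{10}\|D\|_F\le\theta_x\sqrt{m/q}\,(2b+\alpha/2)$. With~\eqref{eq:radii}, this gives
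\[
d\le\frac{\sqrt{5/4}}9(\alpha+4b)\le\frac\alpha8+\frac b2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ad}
(\alpha+d)^2\le\Big(\frac{81}{160}+\frac14\Big)\Big(\frac52\alpha^2+b^2\Big)=\frac{121}{160}\Big(\frac52\alpha^2+b^2\Big).
\end{equation}
From $\dot X=\dot ZZ^\top+Z\dot Z^\top$ and $Z^{-\top}=(I-sG)L^{-1}$ we obtain
\begin{equation}\label{eq:EX}
E_X=E+Z^{-1}D+D^\top Z^{-\top},\qquad\sqrt q\,\|Z^{-\top}E\|_F\le\alpha .
\end{equation}
Thus $\|E_X-E\|_F\le d$ and $\ip{E}{E_X-E}=2\ip{Z^{-\top}E}{D}\le\alpha d$. It follows that
\begin{equation}\label{eq:EXb}
\|E_X\|_F^2\le\|E\|_F^2-\alpha^2+(\alpha+d)^2,\qquad\sqrt q\,\|E_XZ^{-1}\|_F\le\alpha+d .
\end{equation}

\emph{Step 4: the least-favorable measurement noise.} By~\eqref{eq:Kdot} and $C^\top S^{-1}=X^{-1}K$,
\[
\ip{\dot K}{K\dot V}=\ip{F\dot XX^{-1}}{K\dot VK^\top}-\|K\dot VS^{-1/2}\|_F^2\le\|F\dot XX^{-1}\|_F\,\|K\dot VK^\top\|_F .
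\]
Since $F\dot XX^{-1}=FZE_XZ^{-1}$, the first factor is at most $\sqrt{5\kappa/4}\,(\alpha+d)$ by~\eqref{eq:EXb}. For the second factor, the geometric mean of the two bounds in~\eqref{eq:ub} gives
\[
u\|K\dot VK^\top\|_F\le2u\|K\|\|KY\|\|\dot Y\|_F\le2\sqrt{1.1}\,\theta_v\chi^{1/4}\|\dot Y\|_F\le\tfrac15\sqrt{1.1\,r/\kappa}\,\|\dot Y\|_F .
\]
The left-hand side of~\eqref{eq:energy} is at least $\frac9{10}\|\dot Y\|_F^2$. Hence $\|\dot Y\|_F\le\frac29\sqrt{11r/8}\,(\alpha+d)$, and
\begin{equation}\label{eq:EV}
\|E_V\|_F^2\le\frac4r\|\dot Y\|_F^2\le\frac{22}{81}(\alpha+d)^2 .
\end{equation}

\emph{Step 5: measurement update.} Differentiating the last expression in~\eqref{eq:post} gives $\dot\Sigma=F\dot XF^\top+K\dot VK^\top$. Let $U=[U_1,U_2]=\Sigma^{-1/2}[FZ,KY]$. By~\eqref{eq:post}, $UU^\top=I$ and $U_1^\top U_1=Z^{-1}FZ=I-\Gamma^\top\Gamma$. Therefore
\[
|\dot\Sigma|_\Sigma^2=\|U\diag(E_X,E_V)U^\top\|_F^2\le\|U_1E_X\|_F^2+\|U_2E_V\|_F^2\le\|E_X\|_F^2-b^2+\|E_V\|_F^2 .
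\]
Insert~\eqref{eq:EXb}, \eqref{eq:EV}, and~\eqref{eq:ad}. Since $\frac{103}{81}\cdot\frac{121}{160}<1$,
\[
|\dot\Sigma|_\Sigma^2\le\|E\|_F^2-\alpha^2-b^2+\frac{103}{81}(\alpha+d)^2\le\|E\|_F^2+\frac32\alpha^2 .
\]
By~\eqref{eq:Ea}, $\frac12\alpha^2\ge\frac2{5\kappa+8}(\|E\|_F^2+2\alpha^2)$. Together with~\eqref{eq:pred}, this yields
\[
|\dot\Sigma|_\Sigma^2\le\Big(1-\frac2{5\kappa+8}\Big)\big(\|E\|_F^2+2\alpha^2\big)\le\rho^2|\dot\Sigma_-|_{\Sigma_-}^2,
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\beta_t=\max\{5/4,\lambda_{\max}(\bar\Sigma^{-1}\Sigma_t)\}$. Lemma~\ref{lem:absorb} gives $\beta_{t+1}\le\max\{5/4,e^{-1/(100\kappa)}\beta_t\}$. Hence $\cD$ is invariant under $\Psi$, it contains $\Sigma_t$ for $t\ge t_0$, and it contains every fixed point of $\Psi$. The set $\cD$ is closed in the complete metric $\delta$. Proposition~\ref{prop:contr} and Banach's theorem therefore give a unique fixed point $\Sigma_{ss}$ and the bound~\eqref{eq:rate}.

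Fixed points of $\Psi$ and $\rD$ correspond bijectively through $P=A\Sigma A^\top+Q$. By Lemma~\ref{lem:step}, the matrices $P_{t+1},X_{t+1},V_{t+1},K_{t+1}$ are smooth functions of $\Sigma_t$, so they also converge exponentially.

Finally, let $\Phi=A(I-K_{ss}C)$. By~\eqref{eq:post}, $P_{ss}\succeq\Phi X_{ss}\Phi^\top+qI$. By~\eqref{eq:XP} with $\beta=5/4$, $\|X_{ss}-P_{ss}\|\le q/4$. Thus $X_{ss}\succeq\Phi X_{ss}\Phi^\top+\frac34qI$, and $\Phi$ is Schur. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Rescaling the state and the output reduces the problem to $q=r=1$. We construct systems that have a reflection symmetry and a fixed point that breaks it.

\subsection{Symmetry}\label{app:sym}

Let $J$ and $J_y$ be diagonal matrices with entries $\pm1$ such that $CJ=J_yC$ and $J_yR=RJ_y$. By uniqueness in Lemma~\ref{lem:step}, replacing $P$ with $JPJ$ replaces $(X,V,\Sigma,K)$ with $(JXJ,J_yVJ_y,J\Sigma J,JKJ_y)$.

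Suppose also that $J$ commutes with $A$ and $Q$, and that $P$ is a fixed point of $\rD$ with $JPJ\ne P$. Then $JPJ$ is a second fixed point. When $A$ is replaced with $JA$, the recursion interchanges $P$ and $JPJ$. The two gains differ if $JKJ_y\ne K$.

The replacement preserves Assumptions~\ref{ass:det} and~\ref{ass:spec}. Indeed, $J\bar PJ=\bar P$ by uniqueness, so $\bar P$ also solves~\eqref{eq:dare} for $JA$. With the nominal gain $\bar K$, the matrix $\Phi=JA(I-\bar KC)$ then satisfies $\bar P\succeq\Phi\bar P\Phi^\top+Q$, so $(JA,C)$ is detectable. It thus suffices to construct one system and one fixed point with the above properties in each of the two cases.

\subsection{The Case $\theta_x\ge10\,\theta_x^\circ$}\label{app:X}

We choose the least-favorable covariance first and the dynamics afterwards. Let
\[
z=(0,1,\tfrac72)^\top,\qquad\ell=(0,-\tfrac72,1)^\top,\qquad\xi=(0,2,\tfrac{21}2)^\top=3z-e_2 .
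\]
For a parameter $\mu\to\infty$, set
\[
X=\mu e_1e_1^\top+e_1\xi^\top+\xi e_1^\top+19(zz^\top+e_3e_3^\top),\qquad s=\frac{39}{4\mu}.
\]
For large $\mu$ we have $X\succ0$. The vectors $Xe_2=(2,19,\frac{133}2)^\top$ and $X\ell=(\frac72,0,19)^\top$ do not depend on $\mu$.

Take $R=1$, $V=(1+\theta_v)^2$, and $C=\sqrt2(1+\theta_v)e_2^\top$. The second line of~\eqref{eq:kkt} then holds with $uH=\theta_v/(1+\theta_v)$. Up to and including~\eqref{eq:Pbar}, we use only the following weaker property of $C$ and $V$, so that the calculation can be reused in Appendix~\ref{app:comp}:
\begin{equation}\label{eq:info}
C^\top V^{-1}C=\diag(\varepsilon^2,2,0),\qquad\mu\varepsilon^2\to0 .
\end{equation}
At present $\varepsilon=0$, and the error terms below depend on $\mu$ alone.

By~\eqref{eq:info},
\[
F=(I+XC^\top V^{-1}C)^{-1}=I-\tfrac2{39}Xe_2e_2^\top+o(1).
\]
Hence $G$ is bounded and $Ge_1=e_1-\frac4{39}e_2+o(1)$. Also $sX=\frac{39}4e_1e_1^\top+o(1)$. With $g=\frac{39}4e_1-e_2$, define
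\begin{align*}
P&:=(I-sG)X(I-sG)=X-ge_1^\top-e_1g^\top+o(1),\\
\theta_0^2&:=s^2\Tr[GXG]=\frac{\|g\|^2+o(1)}\mu=\frac{1537/16+o(1)}\mu .
\end{align*}
For large $\mu$ we have $sG\prec I$. By Lemma~\ref{lem:step}, $(X,V)$ is then exactly the maximizer of~\eqref{eq:step} for this $P$ and the radii $(\theta_0,\theta_v)$. The vector $\pi:=(0,P_{21},P_{31})^\top$ equals $3z+o(1)$, and $\Sigma=FX$ satisfies
\[
\Sigma\ell=(\tfrac72,0,19)^\top+o(1),\qquad\Sigma_{11}=(1+o(1))\mu .
\]
Now put
\[
a=\frac{20}{21},\qquad c=\frac1{a\,e_1^\top\Sigma\ell}=\frac3{10}+o(1),\qquad A=ae_1e_1^\top+c\,\pi\ell^\top,\qquad Q=P-A\Sigma A^\top .
\]
Then $P$ is a fixed point by construction. Since
\[
A\Sigma A^\top=a^2\Sigma_{11}e_1e_1^\top+e_1\pi^\top+\pi e_1^\top+c^2(\ell^\top\Sigma\ell)\,\pi\pi^\top,
\]
the entries $Q_{21}$ and $Q_{31}$ vanish exactly. Thus $A=\diag(a,A')$ and $Q=\diag(Q_{11},Q')$. Identifying $z$, $\ell$, and $e_3$ with their last two coordinates, we have
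\begin{equation}\label{eq:limits}
Q_{11}=(1-a^2+o(1))\mu,\qquad Q'\to19\big(0.19\,zz^\top+e_3e_3^\top\big),\qquad A'\to0.9\,z\ell^\top .
\end{equation}
The smallest eigenvalue of the limit of $Q'$ is at least its determinant divided by its trace, which is $3.61/3.5175>1$. Hence $Q\succeq I$ for large $\mu$. The limit of $A'$ is nilpotent, because $\ell^\top z=0$. Hence $A$ is Schur for large $\mu$, the system is detectable, and
\begin{equation}\label{eq:Pbar}
\bar P\preceq\sum_{k\ge0}A^kQ(A^k)^\top=\diag\big((1+o(1))\mu,\;O(1)\big).
\end{equation}

Choose $\mu=0.99\kappa$, and note that $1537/(16\cdot0.99)<98$. If $\kappa$ exceeds an absolute constant, then $\bar P\preceq\kappa I$ and
\[
\theta_0^2+\frac{s^2}{(1-s)^2}<\frac{100}\kappa\le\theta_x^2 .
\]
There are therefore finitely many numbers $q_i\in[1,2]$ with $\theta_x^2=\theta_0^2+s^2(1-s)^{-2}\sum_iq_i$. For each $i$, append an unobserved state with zero dynamics and independent noise of variance $q_i$. This appends the diagonal entry $q_i$ to $Q$, $\bar P$, and $P$. We append $q_i/(1-s)^2$ to $X$, which appends $1$ to $G$. Now~\eqref{eq:kkt} holds with the same $s$ and the prescribed $\theta_x$, and the enlarged $P$ is a fixed point.

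Appendix~\ref{app:sym} applies with $J=\diag(-1,1,\dots,1)$ and $J_y=1$, because $P_{21}$ and the first entry of $K$ are nonzero.

\subsection{The Case $\theta_v\ge10\,\theta_v^\circ$}

Let $\kappa\ge40000$ and $\omega=\chi^{-1/4}\le1$, so that $\theta_v\ge10\omega/\sqrt\kappa$. The numbers $\kappa,\chi,\theta_x,\theta_v$ are now fixed, and an integer $h$ tends to infinity. Define
\[
P_c=\begin{bmatrix}\kappa-2&2\omega&2\\2\omega&2&0\\2&0&2\end{bmatrix},\qquad
C_c=\begin{bmatrix}0&1&0\\0&0&1/\omega\end{bmatrix},\qquad
R=\begin{bmatrix}1&0\\0&\chi\end{bmatrix}.
\]
In dimension $3+h$, let $P=\diag(P_c,I_h)$ and $C=[hC_c,0]$, and let $(X,V)$ solve~\eqref{eq:step}.

\emph{The limit of the maximizer.} By symmetry under a change of sign of the last $h$ coordinates, $X=\diag(X_c,X')$. Then $G=\diag(G_c,I_h)$, and~\eqref{eq:kkt} gives $X'=(1-s)^{-2}I_h$ and $hs^2\le\theta_x^2$. Thus $s\to0$. The eigenvalues of $X$ lie between $\lambda_{\min}(P)$ and $(\|P\|^{1/2}+\theta_x)^2$, which do not depend on $h$. As $FXF^\top\preceq X$, the norm of $G$ is bounded, so $X_c\to P_c$.

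Since $V$ is bounded, $S^{-1}\to0$. The last $h$ rows of $K$ vanish, and the first three rows of $hK$ converge to
\[
P_cC_c^\top(C_cP_cC_c^\top)^{-1}=\begin{bmatrix}\omega&\omega\\1&0\\0&\omega\end{bmatrix}.
\qquad\text{Hence}\qquad
h^2H\to H_0:=\begin{bmatrix}1+\omega^2&\omega^2\\\omega^2&2\omega^2\end{bmatrix}.
\]
The matrix $V$ maximizes $\Tr[HV]$ over its ball, so every limit point maximizes $\Tr[H_0V]$. By~\eqref{eq:lin},
\[
V\to V^\infty=TRT,\qquad T=(I-\nu H_0)^{-1}\succeq I,\qquad\|\nu TH_0R^{1/2}\|_F=\theta_v,
\]
for some $\nu>0$. The matrix $\Lambda:=C\Sigma C^\top=V-VS^{-1}V$ has the same limit.

\emph{The correlation in $V^\infty$.} We have $\|H_0\|\le3$ and $\|H_0R^{1/2}\|_F^2=(1+\omega^2)^2+\omega^4+5\le10$. If $\nu<3\omega/\sqrt\kappa$, then
\[
\theta_v\le\frac{3\sqrt{10}}{1-9/\sqrt\kappa}\cdot\frac\omega{\sqrt\kappa}<\frac{10\,\omega}{\sqrt\kappa},
\]
a contradiction. So $\nu\ge3\omega/\sqrt\kappa$. Next, $T_{12}=\nu\omega^2\det T>0$ and $T_{ii}\ge1$. Consequently,
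\[
V^\infty_{ii}>R_{ii},\qquad V^\infty_{12}=T_{12}(T_{11}+\chi T_{22})\ge\nu\sqrt\chi\,\det T=\nu\sqrt{\det V^\infty},
\]
and so $V^\infty_{11}V^\infty_{22}/(V^\infty_{12})^2\le1+\nu^{-2}$. Since $4\omega^2(1+\nu^{-2})\le4+4\kappa/9<\kappa/2$, we can fix $h$ so large that
\begin{equation}\label{eq:Lam}
K_{11}\ne0,\qquad\Lambda_{12}>0,\qquad\Lambda_{ii}\ge R_{ii},\qquad\lambda:=\frac{4\omega^2\Lambda_{11}\Lambda_{22}}{\Lambda_{12}^2}\le\frac\kappa2 .
\end{equation}

\emph{The dynamics.} Let $M$ be the $(3+h)\times2$ matrix whose only nonzero entries are
\[
M_{12}=2\omega\Lambda_{11}^{1/2}/\Lambda_{12},\qquad M_{21}=\Lambda_{11}^{-1/2}.
\]
Put $A=MC$, so that $(A,C)$ is detectable, and put
\[
Q=P-M\Lambda M^\top=\diag\left(\begin{bmatrix}\kappa-2-\lambda&0&2\\0&1&0\\2&0&2\end{bmatrix},\,I_h\right).
\]
Then $P$ is a fixed point, and $Q\succeq I$ because $\kappa-2-\lambda\ge5$. By $C\bar\Sigma C^\top\preceq R$ and~\eqref{eq:Lam},
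\[
\bar P\preceq MRM^\top+Q\preceq\diag(\lambda,1,0,\dots,0)+Q\preceq\kappa I,
\]
where the last step bounds the eigenvalues by the absolute row sums.

Appendix~\ref{app:sym} applies with $J=\diag(1,-1,1,\dots,1)$ and $J_y=\diag(-1,1)$. Indeed, $P_{12}\ne0$ and $(JKJ_y)_{11}=-K_{11}\ne0$. \qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Write $B=A\Sigma_-A^\top$ and $X=B+W$. In Appendix~\ref{app:step}, the offset $B$ adds to the payoff a term that is independent of $(W,V)$, and it enters the implicit function theorem as a parameter. That proof therefore shows that~\eqref{eq:noise} has a unique maximizer, which is smooth in $\Sigma_-$. It satisfies $W=Z_wZ_w^\top\succeq qI$, with
\[
Z_w-Q^{1/2}=sGZ_w,\qquad\|sGZ_w\|_F=\theta_w,\qquad\dot Z_w=s\,\Pi(\dot GZ_w+G\dot Z_w)
\]
for an orthogonal projection $\Pi$. The equations for $Y$ and~\eqref{eq:Kdot}--\eqref{eq:sign} are unchanged.

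As in Appendix~\ref{app:absorb}, $W\preceq1.21Q$ and $V\preceq1.21R$. If $\Sigma_-\preceq\beta\bar\Sigma$ with $\beta\ge5/4$, then $X\preceq\beta\bar P-(\beta-1.21)Q\preceq\beta\bar P-\frac{\beta q}{100}I$. The bounds on $X$ and $\Psi$ in Lemma~\ref{lem:absorb} follow.

Now let $\Sigma_-\in\cD$, so that $qI\preceq X\preceq mI$. In Appendix~\ref{app:contr}, take
\[
L=Z=X^{1/2},\qquad E=Z^{-1}\dot BZ^{-1},\qquad D=\dot Z_wZ_w^\top Z^{-1},
\]
and define $\alpha,b,d$ as before. Then~\eqref{eq:Ea} and~\eqref{eq:EX} hold, and so does~\eqref{eq:EXb}. Step~1 applies with $(X,W)$ in place of $(P,Q)$, and Steps~2, 4, and~5 are unchanged. Only~\eqref{eq:ad} needs a new argument.

We have $\|C^\top S^{-1/2}\|\le q^{-1/2}$, $\|S^{-1/2}CZ_w\|\le1$, and $\|F\|\le q^{-1/2}\|FZ_w\|$. With~\eqref{eq:gain}, these give
\[
\|\dot GZ_w\|_F\le2q^{-1/2}\|FZ_w\|\,\|FZ\|\,b .
\]
Moreover, $\|sG\|\le\theta_w/\sqrt q\le\frac1{10}$, $s\|FZ\|^2\le m\theta_w/\sqrt q$, and $s\|FZ_w\|^2\le1.1\,\theta_w\|Q\|^{1/2}$. The hypothesis on $\theta_w$ therefore yields $s\|FZ_w\|\|FZ\|\le\frac q{10}\sqrt{11/8}$, and so $\|\dot Z_w\|_F\le\frac29\sqrt{11q/8}\,b$. Since $\|Z^{-1}Z_w\|\le1$, we obtain $d^2\le\frac{22}{81}b^2$. Hence
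\[
(\alpha+d)^2\le\Big(\frac25+\frac{22}{81}\Big)\Big(\frac52\alpha^2+b^2\Big)\le\frac{121}{160}\Big(\frac52\alpha^2+b^2\Big),
\]
which is~\eqref{eq:ad}.

Convergence now follows as in Appendix~\ref{app:main}. At the fixed point, $\Phi=A(I-K_{ss}C)$ satisfies $X_{ss}\succeq\Phi X_{ss}\Phi^\top+qI$, so it is Schur. \qed

\section{Proofs of Propositions~\ref{prop:counter} and~\ref{prop:sdp}}\label{app:comp}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Use the three-state construction of Appendix~\ref{app:X} with
\[
C=\begin{bmatrix}\varepsilon&0&0\\0&\sqrt2&0\end{bmatrix},\qquad\varepsilon=\mu^{-3/4},\qquad V=R=I_2,\qquad\theta_v=0 .
\]
Condition~\eqref{eq:info} holds, so we obtain a fixed point with $P_{21}\ne0$ for $\theta_x=\theta_0=O(\mu^{-1/2})$. Apply Appendix~\ref{app:sym} with $J=\diag(-1,1,1)$ and $J_y=\diag(-1,1)$. The system with state matrix $\diag(-a,A')$ then has an orbit of period two.

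This system is the direct sum of a scalar system and a two-state system, each with its own output. After a permutation of coordinates, all the matrices of Section~\ref{sec:comp} split accordingly. We estimate them for fixed $N$ as $\mu\to\infty$.

By~\eqref{eq:limits}, the two-state system converges. Its limit is observable, because $(1,0)$ and $(-\frac72,1)$ are linearly independent. Its matrices $\mathcal M$ and $\mathcal J$ therefore stay bounded, and its matrix $\Omega$ has a positive definite limit. The scalar system is observable and has
\[
\|\mathcal L\|=O(\sqrt\mu),\qquad\|\mathcal H\|=O(\varepsilon\sqrt\mu)=o(1),\qquad\varepsilon\le\|\mathcal O\|=O(\varepsilon),\qquad\|\mathcal O^R\|=O(1).
\]
For large $\mu$, the full system is thus observable and satisfies
\[
\|\mathcal M\|=O(\mu),\qquad\|\mathcal J\|=O(1),\qquad\Omega\succeq\tfrac12\mu^{-3/2}I .
\]
By~\eqref{eq:Pbar}, $\|\bar P_j\|=O(\mu)$ uniformly in $j$. Hence $\phi=\mu^{-7/4}$ satisfies~\eqref{eq:adm} for all $j$ when $\mu$ is large. Using $(1-x)^{-1/2}-1\ge x/2$ and $\bar P_j\succeq Q$, we find
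\[
\theta_{\max}\ge\tfrac12\phi\,Q_{11}^{3/2}=\Big(\tfrac12(1-a^2)^{3/2}+o(1)\Big)\mu^{-1/4}.
\]
Therefore $\theta_x/\theta_{\max}=O(\mu^{-1/4})$ uniformly in $j$, and this is at most $\eta$ for large $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
For positive definite $X,P,T$ with $X=TPT$, the derivative of $\Bures^2(X,P)$ is $\Tr[(I-T^{-1})\dot X]+\Tr[(I-T)\dot P]$; see~\cite{BJL}. In~\eqref{eq:stat} we have $\dot P=AF\dot XF^\top A^\top$. At $X$, the gradients of the objective and of the squared constraint are therefore
\[
F^\top F\qquad\text{and}\qquad F^\top\big(sI-A^\top(T-I)A\big)F .
\]
If they were linearly independent, some symmetric direction would increase the objective and decrease the constraint, and $X\succ0$ would not be optimal. Since $F$ is invertible, optimality forces $A^\top(T-I)A$ to be a multiple of $I$. Finally, $\theta_x>0$ implies $T\succ I$, so this matrix has the same rank as $A$.
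\end{proof}

\end{document}
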